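# Finite-Sample Validity of Data-Driven Underestimators and Scenario Programs under Latin Hypercube Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven branch-and-bound methods obtain lower bounds by fitting a separable convex quadratic beneath a *Latin hypercube sample* of a black-box function. We ask on how much of the region this model fails to be an underestimator. For $N$ samples in $d$ dimensions, the expected invalid fraction is $O(d/N)$ for every bounded measurable function, and this order is sharp. The result comes from an extension of *scenario optimization* theory from independent to Latin hypercube sampling. For programs with $p$ variables and $G$ linear inequalities per sample, we show that violation probability at most $\varepsilon$ is guaranteed with confidence $1-\beta$ by a sample size of order
$$\frac1\varepsilon\left(p\,\min\Big\{d,\;1+\frac{\ln G}{\ln(1/\varepsilon)}\Big\}+\ln\frac1\beta\right).$$
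This order is also necessary when $p\ge2$ and $\varepsilon,\beta$ are small. Thus, with one inequality per sample, Latin hypercube sampling matches independent sampling up to an absolute constant in every dimension. With general convex constraints, it can require a factor of order $d$ more samples.

## 1 Introduction

### 1.1 Background

Spatial branch-and-bound needs a lower bound on each region that it examines. For black-box objectives, Zhai and Boukouvala [2] compute one from a linear program that places a convex quadratic below the observed values. Fasiku and Tang [1] use this construction in a decomposition method for partially separable problems and compare two versions. Their Formulation 1 uses the fitted model directly, with Latin hypercube samples of the coupling variables. Their Formulation 2 lowers the model by a safety term and samples independently, because the dependence in a Latin hypercube obstructs their analysis. The first version performs better in their experiments, but only the second has a guarantee.

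The uncorrected model need not be valid everywhere, since the objective may dip between samples. It is therefore natural to ask *how large the invalid set is, and whether the Latin hypercube design makes it larger*. We answer this question for the underestimator and for general sampled convex programs.

### 1.2 Problem Description

We scale the coupling region to $[0,1)^d$ and write $\mu$ for Lebesgue measure and $[N]=\{1,\dots,N\}$. Each axis is divided into $N$ equal intervals, called *strata*. A Latin hypercube sample (LHS) [3] consists of the points $s^1,\dots,s^N$ with
$$s^i_j=\frac{\pi_j(i)-1+U_{ij}}{N},$$
where the $\pi_j$ are uniform permutations of $[N]$, the $U_{ij}$ are uniform on $[0,1)$, and all are independent.

Let $f(s,x)$ be a bounded measurable block function with $d_x\ge0$ private variables $x$. Let $\mathcal X$ be a private grid of $G$ points, with $G=1$ if $d_x=0$. The fitting set $\mathcal S$ consists of an LHS and finitely many points fixed before it is drawn, such as corners and inherited samples. The model is
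$$m_\theta(s,x)=\sum_{j=1}^{d}(a_js_j^2+b_js_j)+\sum_{j=1}^{d_x}(a'_jx_j^2+b'_jx_j)+b_0,$$
with coefficient vector $\theta\in\mathbb R^p$, where $p=2(d+d_x)+1$. Formulation 1 of [1] solves
$$\min_\theta\sum_{(s,x)\in\mathcal S\times\mathcal X}\big(f(s,x)-m_\theta(s,x)\big)\quad\text{s.t.}\quad m_\theta\le f\ \text{ on }\mathcal S\times\mathcal X,\quad a,a'\ge0.\tag{1}$$
The *violation set* and its volume are
$$A_\theta=\{s:\ m_\theta(s,x)>f(s,x)\text{ for some }x\in\mathcal X\},\qquad V(\theta)=\mu(A_\theta).$$

More generally, a *scenario program* has the form
$$\min_{\theta\in\Theta}\ c^\top\theta\quad\text{s.t.}\quad\theta\in C_{s^i},\quad i\in[N].\tag{2}$$
Here $\Theta\subset\mathbb R^p$ is compact and convex, the sets $C_s$ are closed and convex with a common point in $\Theta$, and $\operatorname{dist}(\theta,C_s)$ is measurable in $s$. We put $A_\theta=\{s:\theta\notin C_s\}$ and $V(\theta)=\mu(A_\theta)$. The program has *$G$ inequalities per sample* if
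$$C_s=\{\theta:\ a_l(s)^\top\theta\le b_l(s),\ l\in[G]\}$$
for measurable $a_l,b_l$. We write $G=\infty$ when the convex sets are arbitrary.

In both (1) and (2), $\hat\theta$ denotes the optimal solution of least Euclidean norm. Our bounds on $V(\hat\theta)$ involve, for $\varepsilon\in(0,1)$, the quantity
$$d_{\rm eff}=\min\Big\{d,\ 1+\frac{\ln G}{\ln(1/\varepsilon)}\Big\}.\tag{3}$$
It equals $1$ when $G=1$ and $d$ when $G=\infty$.

### 1.3 Relevant Literature

For independent samples and a fixed cost, Calafiore and Campi [4] proved $\mathbb EV(\hat\theta)\le p/(N+1)$, and Campi and Garatti [5] found the exact worst-case tail. The required sample size is of order $(p+\ln(1/\beta))/\varepsilon$, regardless of $d$ and $G$. The same order holds for stable compression schemes [6], whereas Vapnik–Chervonenkis (VC) bounds carry an additional factor $\ln(1/\varepsilon)$. These arguments treat held-out sample points as fresh draws from $\mu$. This fails for an LHS, in which any $N-1$ points determine the strata of the last one.

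Known results on Latin hypercube sampling concern other quantities. Owen [7] showed that the variance of an LHS average is at most $N/(N-1)$ times its independent counterpart. Convergence of sample-average approximations is studied in [8, 9], and discrepancy with respect to boxes in [10]. Doerr and Gnewuch [11] showed that a natural negative-dependence property fails by a factor that grows with $d$. We know of no earlier violation bound for general programs (2) under Latin hypercube sampling. The validity theorem in [1] gives validity at every point, but it requires a corrected model, smoothness, and independent samples that occupy every cell of a $d$-dimensional grid.

Our proofs borrow several tools: the permanent inequality of Carlen, Lieb and Loss [12], the thinning argument of Clarkson and Shor [13], and random perturbation of constraints as in [5]. Lemma 2 combines a simple form of the Kearns–Saul bound [14] with Bonami's tensorization argument [15].

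### 1.4 Summary of Contributions

**1. Validity of the uncorrected underestimator.** Program (1) satisfies $\Pr(V(\hat\theta)>\varepsilon)\le e^{-N\varepsilon/600}$ once $N\varepsilon\ge10^4p\,d_{\rm eff}$, with no smoothness assumption (Theorem 2). Without private variables, the worst-case invalid fraction has order $d/N$ (Proposition 3).

**2. Optimal sample sizes for scenario programs.** We determine the Latin hypercube sample complexity of (2) up to absolute constants (Theorems 1 and 4). For $G=1$ there is neither a dimension factor nor a logarithmic loss.

**3. Failure of the independent-sampling theory for convex constraints.** There are programs with two variables whose violation volume is almost surely of order $\min\{1,d/N\}$ (Theorem 3).

Section 2 collects preliminary facts, and Section 3 describes the framework. Section 4 proves the upper bounds. Section 5 gives matching examples, and Section 6 concludes. Numerical constants have not been optimized.

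## 2 Preliminaries

### 2.1 Latin Hypercube Sampling

For $I\subsetneq[N]$, let $R_I$ be the set of points that share no stratum, in any coordinate, with any $s^i$, $i\in I$. Let $\mu_I$ be the uniform distribution on $R_I$, and write $\mu_I(g)=\int g\,d\mu_I$. Since $\mu(R_I)=(1-|I|/N)^d$, every measurable set $A$ satisfies
$$\mu(A)\le\mu_I(A)+1-(1-|I|/N)^d\le\mu_I(A)+d|I|/N.\tag{4}$$
Given $(s^i)_{i\in I}$, the other points form an LHS on the unused strata. In particular, each has conditional distribution $\mu_I$.

**Lemma 1 (Product inequality).** *For nonnegative measurable functions $g_i$,*
$$\mathbb E\Big[\prod_{i\notin I}g_i(s^i)\,\Big|\,(s^i)_{i\in I}\Big]\le\prod_{i\notin I}\mu_I(g_i^2)^{1/2}.$$

This is a direct consequence of [12], as shown in Appendix A.1.

### 2.2 Covering Numbers of Violation Sets

Suppose $G<\infty$. The subsets $\{(s,l):a_l(s)^\top\theta>b_l(s)\}$ of $[0,1)^d\times[G]$ form a class of VC dimension at most $p$ [16]. By Haussler's theorem [17], under any probability measure such a class contains a $\delta$-net for the symmetric difference with at most $e(p+1)(2e/\delta)^p\le(30/\delta)^p$ members, for $0<\delta\le1$.

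Apply this to the uniform measure with $\delta/G$ in place of $\delta$. Taking the union over $l$ multiplies distances by at most $G$. Hence $\{A_\theta\}$ contains a $\delta$-net for the distance $\mu(A\triangle A')$ of size at most
$$(30G/\delta)^p.\tag{5}$$

## 3 Proposed Framework

### 3.1 Overview

The solution is determined by a set $I$ of at most $p$ sample points. No other sample point lies outside $R_I$, so the rest of the sample cannot detect violations there. The analysis therefore has two parts.

1. **Violation inside $R_I$.** For every convex program, $\mu_I(A_{\hat\theta})$ is of order at most $p/N$.
2. **Passage from $\mu_I$ to $\mu$.** Inequality (4) costs $pd/N$, which is unavoidable in general. For linear constraints we compare the two measures uniformly over $I$ and $\theta$. When $G=1$, the logarithm of the number of cases is of order $p\ln(N/p)$. However, $\mu_I$ concentrates like an average of about $N\ln(N/p)$ independent points, and the two logarithms cancel.

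### 3.2 Sample-Dependent Costs

The cost in (1) depends on the sample. The following condition covers this case.

**Assumption 1 (Dominated cost).** *The cost $c$ is a function of the sample. There are an event $\mathcal E$, determined by the sample, and a deterministic measure $\nu$ on $\mathbb R^p$ of mass at most $\Lambda$ with the following property. For every $J\subset[N]$ with $|J|=\lfloor N/2\rfloor$, almost surely*
$$\Pr\big(\mathcal E\cap\{c\in E\}\mid(s^i)_{i\in J}\big)\le\nu(E)\quad\text{for all Borel sets }E.$$

A fixed cost satisfies Assumption 1 with $\Lambda=1$ and $\Pr(\mathcal E)=1$.

## 4 Theoretical Analysis

### 4.1 Violation on the Unused Strata

**Proposition 1.** *Suppose Assumption 1 holds and $N\ge8p$. For every program (2) and every $\varepsilon>0$,*
$$\Pr\Big(\mathcal E\cap\Big\{\min_{|I|\le p}\mu_I(A_{\hat\theta})>\varepsilon\Big\}\Big)\le\Lambda\,17^p\,e^{-N\varepsilon/16}.$$

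*Proof.* **Step 1: removing ties.** Fix $\delta,\rho>0$. Let $\omega_1,\dots,\omega_N$ be independent, uniform on $[0,1]$, and independent of the sample. For $I\subset[N]$, let $\theta_c(I)$ be the unique minimizer of $F(\theta)=c^\top\theta+\delta\|\theta\|^2$ over $\Theta$ subject to
$$\operatorname{dist}(\theta,C_{s^i})\le\rho\omega_i,\qquad i\in I.$$
An index *violates* $\theta$ if its inequality fails, and is *active* if equality holds. Call $I$ a *basis* if $|I|\le p$ and no proper subset has the same minimizer. Define
$$v_I(\theta)=\int\!\!\int_0^1\mathbf 1\{\operatorname{dist}(\theta,C_s)>\rho\omega\}\,d\omega\,d\mu_I(s).$$
We use two facts.

(a) *For every $c$, some basis $I$ has $\theta_c(I)=\theta_c([N])$.* The convex set $\{\theta\in\Theta:F(\theta)<F(\theta_c([N]))\}$ and the $N$ constraint sets have empty intersection. By Helly's theorem, so does a subfamily of at most $p+1$ sets. The constraint sets have a common point, so this subfamily includes the first set. Hence at most $p$ constraints already give the same minimizer, and a minimal such collection is a basis.

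(b) *For fixed $c$, almost surely each $T\subset[N]$ contains at most one basis whose minimizer is violated by no member of $T$.* Two such bases $I,I'$ both have minimizer $\theta_c(T)$. Each $i\in I$ is active there, because an inactive constraint can be dropped from a convex program. For $i\notin I'$, the variable $\omega_i$ is independent of $(s^i,\theta_c(I'))$, so $i$ is almost surely not active at $\theta_c(I')$. Thus $I\subset I'$, and $I=I'$ by symmetry.

**Step 2: a fixed cost.** Write $v_I=v_I(\theta_c(I))$, and let $k_I$ be the number of indices violating $\theta_c(I)$. Form $T$ by keeping each index independently with probability $1-e^{-1/16}\ge1/17$. Averaging (b) over $T$ gives
$$\sum_{I\text{ basis}}17^{-p}e^{-k_I/16}\le1\quad\text{almost surely}.$$
The data $(s^i,\omega_i)_{i\in I}$ determine $v_I$ and whether $I$ is a basis. Given these data, $k_I$ has mean $(N-|I|)v_I\le Nv_I$. Jensen's inequality therefore yields
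$$\mathbb E\sum_{I\text{ basis}}e^{-Nv_I/16}\le17^p.\tag{6}$$

For each $I$ with $|I|\le p$, fix $J_I\supset I$ of size $\lfloor N/2\rfloor$, so that $|J_I\setminus I|\ge N/4$. Let $H_I(c)$ be the event that $I$ is a basis, $v_I>\varepsilon$, and no index in $J_I\setminus I$ violates $\theta_c(I)$.

Condition on the data of $I$ and apply Lemma 1. For $i\in J_I\setminus I$, take $g_i(s)$ to be the probability over $\omega$ that $\operatorname{dist}(\theta_c(I),C_s)\le\rho\omega$, so that $\mu_I(g_i^2)\le1-v_I$. For the other indices take $g_i=1$. The conditional probability of no violation in $J_I\setminus I$ is then at most $e^{-Nv_I/8}$. By (6),
$$\sum_I\Pr(H_I(c))\le\mathbb E\sum_{I\text{ basis}}\mathbf 1\{v_I>\varepsilon\}\,e^{-Nv_I/8}\le17^pe^{-N\varepsilon/16}.\tag{7}$$

**Step 3: a random cost.** By (a), if $\min_{|I|\le p}v_I(\theta_c([N]))>\varepsilon$, then some $H_I(c)$ occurs. That event depends only on $c$ and $(s^i,\omega_i)_{i\in J_I}$. Conditioning on the latter and using Assumption 1 and Fubini's theorem gives
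$$\Pr(\mathcal E\cap H_I(c))\le\int\Pr(H_I(c'))\,d\nu(c').$$
Together with (7), this proves
$$\Pr\Big(\mathcal E\cap\Big\{\min_{|I|\le p}v_I(\theta_c([N]))>\varepsilon\Big\}\Big)\le\Lambda17^pe^{-N\varepsilon/16}.\tag{8}$$

**Step 4: passing to the limit.** As $\rho\downarrow0$, the compact feasible sets decrease to that of (2). Hence $\theta_c([N])$ converges to the minimizer $\theta^\delta$ of $F$ on that set. The sets $C_s$ are closed, so Fatou's lemma gives
$$\liminf_{\rho\downarrow0} v_I(\theta_c([N]))\ge\mu_I(A_{\theta^\delta}).$$
There are finitely many $I$. Fatou's lemma applied to the events in (8) therefore gives the same bound with $\mu_I(A_{\theta^\delta})$ in place of $v_I(\theta_c([N]))$.

Finally, $F(\theta^\delta)\le F(\hat\theta)$ implies $\|\theta^\delta\|\le\|\hat\theta\|$ and $c^\top\theta^\delta\to c^\top\hat\theta$ as $\delta\downarrow0$. Thus $\theta^\delta\to\hat\theta$, and the same limiting argument completes the proof. ∎

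### 4.2 Comparison with the Full Region

The next lemma is the source of the logarithmic gain described in Section 3.1. Its proof is in Appendix A.2.

**Lemma 2 (Hypercontractivity of stratum removal).** *Let $N\ge32p$, $L=\ln(N/p)$ and $q=NL/16$. For every fixed $I$ with $|I|\le p$ and every measurable $g\ge0$,*
$$\big(\mathbb E\,\mu_I(g)^q\big)^{1/q}\le\mu(g^2)^{1/2}.$$

**Proposition 2 (Uniform comparison).** *Suppose $N\varepsilon\ge10^4p\,d_{\rm eff}$. With probability at least $1-e^{-N\varepsilon/256}$, every $\theta$ with $V(\theta)>\varepsilon$ satisfies $\mu_I(A_\theta)>\varepsilon/16$ for all $|I|\le p$.*

*Proof.* If $d_{\rm eff}=d$, this follows deterministically from (4). Otherwise put $w=p\,d_{\rm eff}$ and take $L,q$ from Lemma 2. Then $e^{-L}\le10^{-4}\varepsilon$, so $L\ge9$ and $L\ge\ln(1/\varepsilon)$. By (3), $p\ln G\le(w-p)L$.

By (5), for each $k\ge1$ the class $\{A_\theta\}$ has an $e^{-8kL}$-net $\mathcal A_k$ with $|\mathcal A_k|\le e^{9kLw}$. The number of sets $I$ is at most $(eN/p)^p\le e^{2Lw}$.

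First let $A\in\mathcal A_1$ have $\mu(A)\ge\varepsilon/2$. Apply Lemma 2 and Markov's inequality to the indicator of its complement. Since $1-\varepsilon/8\ge(1-\varepsilon/2)^{1/4}$,
$$\Pr\big(\mu_I(A)\le\varepsilon/8\big)\le\frac{(1-\varepsilon/2)^{q/2}}{(1-\varepsilon/8)^q}\le e^{-q\varepsilon/8}.$$
The union over $I$ and $A$ has probability at most $e^{11Lw-NL\varepsilon/128}\le e^{-N\varepsilon/20}$.

Next let $A\in\mathcal A_k$ and $A'\in\mathcal A_{k+1}$ satisfy $\mu(A\triangle A')\le2e^{-8kL}$, which is at most $e^{-6kL}$. Lemma 2 and Markov's inequality give
$$\Pr\big(\mu_I(A\triangle A')>e^{-kL}\big)\le e^{-2kLq}.$$
There are at most $e^{29kLw}$ triples $(I,A,A')$ at level $k$, and $q\ge29w$. The union over all triples and levels has probability at most $\sum_{k\ge1}e^{-kLq}\le2e^{-5N}$.

The two failure probabilities sum to less than $e^{-N\varepsilon/256}$. Suppose that none of these events occurs, and let $V(\theta)>\varepsilon$. Choose $A_k\in\mathcal A_k$ within distance $e^{-8kL}$ of $A_\theta$. Then $\mu(A_1)\ge\varepsilon/2$. Also $\mu_I(A_k\triangle A_\theta)\to0$, because $\mu_I$ has a bounded density. Therefore
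$$\mu_I(A_\theta)\ge\mu_I(A_1)-\sum_{k\ge1}\mu_I(A_k\triangle A_{k+1})>\frac\varepsilon8-2e^{-L}>\frac\varepsilon{16}.\qquad∎$$

### 4.3 Validity of Scenario Programs

Apply Proposition 1 with $\varepsilon/16$ and combine it with Proposition 2. Under Assumption 1, if $t=N\varepsilon\ge10^4p\,d_{\rm eff}$, then
$$\Pr\big(V(\hat\theta)>\varepsilon\big)\le\Pr(\mathcal E^c)+(\Lambda17^p+1)\,e^{-t/256}.\tag{9}$$

**Theorem 1 (Scenario programs).** *Consider (2) with a fixed cost.*

*(i) If $N\varepsilon\ge10^4p\,d_{\rm eff}$, then $\Pr(V(\hat\theta)>\varepsilon)\le e^{-N\varepsilon/600}$.*

*(ii) For arbitrary convex constraints and $N\ge8p$, with probability at least $1-\beta$,*
$$V(\hat\theta)\le1-\Big(1-\frac pN\Big)^d+\frac{48p+16\ln(1/\beta)}{N}.$$

*Proof.* Here $\Lambda=1$ and $\Pr(\mathcal E)=1$. Since $17^p+1\le e^{3p}$, part (i) follows from (9). Part (ii) follows from Proposition 1 and (4). ∎

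### 4.4 Validity of the Data-Driven Underestimator

Because the model is separable, the cost in (1) depends on the LHS through only $2d$ sums. This leads to the following lemma, proved in Appendix A.3.

**Lemma 3 (Domination of the fitting cost).** *For $N\ge30$ and any $t>0$, the cost of (1) satisfies Assumption 1 with $\Lambda=e^{12d+t/1024}$ and $\Pr(\mathcal E^c)\le2^{d/2}e^{-t/8}$.*

**Theorem 2 (Validity of the uncorrected model).** *Let $f$ be bounded and measurable, and let $\hat\theta$ solve (1). If $N\varepsilon\ge10^4p\,d_{\rm eff}$, then*
$$\Pr\big(V(\hat\theta)>\varepsilon\big)\le e^{-N\varepsilon/600}.$$
*In particular, without private variables, $\mathbb EV(\hat\theta)\le\big(10^4(2d+1)+600\big)/N$.*

*Proof.* The constant model $\inf f$ is feasible for every sample, and the objective is nonnegative on the feasible set. Hence the linear program (1) has a solution.

Let $\Theta$ consist of the vectors of norm at most $r$ that satisfy $a,a'\ge0$ and the constraints from the previously fixed points. For $r\ge|\inf f|$, restricting (1) to $\Theta$ gives a program (2) with $G$ inequalities per sample.

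Put $t=N\varepsilon$. By (9), Lemma 3 and $2d<p$, the failure probability for this program is at most
$$2^{d/2}e^{-t/8}+e^{9p+t/1024-t/256}+e^{-t/256}\le3e^{-t/500}\le e^{-t/600}.$$
The restricted solution equals $\hat\theta$ whenever $\|\hat\theta\|\le r$, so letting $r\to\infty$ proves the tail bound. Without private variables, $d_{\rm eff}=1$ for every $\varepsilon$, and integrating the tail bounds the mean. ∎

If $G\le\varepsilon^{-a}$, then $d_{\rm eff}\le1+a$. Thus a private grid of polynomial size in $1/\varepsilon$ changes the sample requirement by only a constant factor, although validity is required at all of its points simultaneously.

## 5 Worst-Case Examples

### 5.1 Convex Constraints

The following programs have solutions that record the strata of a few sample points. They are then violated on those strata, where no other sample point can fall.

**Theorem 3 (Dependence on the dimension).** *Let $1\le k<N$ and $1\le n\le d-1$. There are fixed-cost programs (2) for which, almost surely,*
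$$V(\hat\theta)\ge\Big(1-\frac kN\Big)\Big(1-\Big(1-\frac kN\Big)^n\Big).\tag{10}$$
*One such program has $k+1$ variables. Another has $2k$ variables and at most $N^{n+1}$ inequalities per sample.*

*Proof.* Let $\sigma_j(s)\in[N]$ be the stratum of $s_j$, and put $\tau(s)=(\sigma_2(s),\dots,\sigma_{n+1}(s))$. Set $\chi(\tau,\tau')=1$ if $\tau,\tau'\in[N]^n$ agree in some position, and $\chi(\tau,\tau')=0$ otherwise. Choose a bijection $\gamma:[N]^n\to\{N^{-n},2N^{-n},\dots,1\}$, put $\eta=N^{-2n}$, and define
$$\varphi_s(u)=\max_{\tau\in[N]^n}\big\{2\gamma(\tau)u-\gamma(\tau)^2+\eta\,\chi(\tau,\tau(s))\big\}.$$
This function is convex, strictly increasing, and at most $2$ on $[0,1]$. The expression in braces equals $u^2-(u-\gamma(\tau))^2+\eta\chi(\tau,\tau(s))$. Distinct values of $\gamma$ differ by at least $\sqrt\eta$, so
$$\varphi_s(\gamma(\tau))=\gamma(\tau)^2+\eta\,\chi(\tau,\tau(s)).\tag{11}$$

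The first program minimizes $z$ over $(u,z)\in[0,1]^k\times[0,2k]$. A point $s$ imposes
$$u_l\ge\gamma(\tau(s))\quad\text{if }\sigma_1(s)=l\le k,\qquad\qquad z\ge\sum_{l=1}^k\varphi_s(u_l)\quad\text{if }\sigma_1(s)>k.$$
The second minimizes $\sum_lz_l$ over $[0,1]^k\times[0,2]^k$ and replaces the last constraint by $z_l\ge\varphi_s(u_l)$ for all $l$. It has at most $kN^n\le N^{n+1}$ inequalities per sample. In both programs, the upper corner of the box satisfies every constraint.

For each $l\le k$, exactly one LHS point has $\sigma_1=l$. Let $\tau^l$ be its value of $\tau$. Each of the remaining $N-k\ge1$ sample points has $\chi(\tau^l,\tau(s))=0$ for all $l$. By (11) and monotonicity, the unique solution has $u_l=\gamma(\tau^l)$, with $z=\sum_lu_l^2$ in the first program and $z_l=u_l^2$ in the second.

Again by (11), this solution is violated by every $s$ with $\sigma_1(s)>k$ and $\chi(\tau^l,\tau(s))=1$ for some $l$. The vectors $\tau^l$ use $k$ distinct strata in each position, so this set has the volume in (10). ∎

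With $k=p-1$ and $n=d-1$, the bound is $1-(1-\frac{p-1}N)^d-\frac{p-1}N$. Hence the leading term of Theorem 1(ii) is sharp up to replacing $p$ by $p-1$. For example, when $p=2$, $N=1000$ and $d=5000$, the LHS solution is violated on more than 99% of the cube. With independent samples, the same program has expected violation below 0.2% by [4].

### 5.2 Optimal Sample Sizes

Fix $p,d,G,\varepsilon,\beta$. Call $N$ *sufficient* if every fixed-cost program (2) with these parameters satisfies $\Pr(V(\hat\theta)>\varepsilon)\le\beta$.

**Theorem 4 (Sample complexity).** *Let $p\ge2$, $\varepsilon\le1/16$ and $\beta\le1/4$. If $1<G<\infty$, suppose also that $\varepsilon\le1/(pd)$. Put*
$$N_0=\frac{p\,d_{\rm eff}+\ln(1/\beta)}{\varepsilon}.$$
*Every $N\ge10^4N_0$ is sufficient, and every sufficient $N$ satisfies $N\ge N_0/80$.*

*Proof.* The first assertion follows from Theorem 1(i). For the second, let $N$ be sufficient.

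Divide $[0,4\varepsilon)$ into $p$ equal intervals. Minimize $\sum_l\theta_l$ over $[0,1]^p$, where $s$ imposes $\theta_l\ge1$ if the fractional part of $Ns_1$ lies in the $l$th interval, and imposes nothing if it lies in none. For an LHS these fractional parts are independent and uniform. The violation volume is $4\varepsilon/p$ times the number of empty intervals.

All intervals are empty with probability $(1-4\varepsilon)^N\ge e^{-8\varepsilon N}$. Moreover, $V\le\varepsilon$ requires at least $3p/4$ occupied intervals, which has probability at most $16\varepsilon N/(3p)$ by Markov's inequality. Hence
$$N\ge\frac{\ln(1/\beta)}{8\varepsilon},\qquad N\ge\frac{9p}{64\varepsilon}.\tag{12}$$
It remains to show $N\ge p\,d_{\rm eff}/(72\varepsilon)$. This is immediate if $N\ge pd/\varepsilon$, and follows from (12) if $d_{\rm eff}\le10$.

Otherwise take $k=\lfloor p/2\rfloor\ge p/3$ and $n=\lfloor(d_{\rm eff}-1)/2\rfloor-1\ge d_{\rm eff}/4$. If $G<\infty$, then $N\le\varepsilon^{-2}$, and so
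$$N^{n+1}\le\varepsilon^{-(d_{\rm eff}-1)}\le G.$$
The second program of Theorem 3 is therefore admissible, after adding an unused variable if $p$ is odd. Since $N\ge2k$ by (12), sufficiency and (10) imply $1-e^{-kn/N}\le2\varepsilon$. Thus $kn/N\le4\varepsilon$, which gives $N\ge p\,d_{\rm eff}/(48\varepsilon)$. ∎

The programs used here depend on $N$, as is appropriate for a guarantee that is uniform over programs.

### 5.3 The Quadratic Underestimator

**Proposition 3 (Sharpness for the underestimator).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge C_0d$, and consider (1) with no private variables and no additional fitting points. Some smooth $f$ satisfies $\Pr(V(\hat\theta)\ge c_0d/N)\ge1/2$.*

*Proof.* Put $\alpha=d/(2N)$. For a large integer $M$, let $E$ be the set on which the fractional part of $Ms_1$ lies in $[\frac{1-\alpha}2,\frac{1+\alpha}2]$. Take a smooth $f\ge0$ vanishing exactly on $E$.

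By Markov's inequality, at most $d$ sample points lie in $E$ with probability at least $1/2$. Almost surely, the sample mean lies outside the affine hull of any $d$ or fewer sample points, since a further point has a density given all the others. So there is an affine function that vanishes at the samples in $E$ and is positive at the sample mean. A small positive multiple of it is feasible. Hence the optimal model $m$ has a positive sample average.

We claim that $\mu(m>0)$ is bounded below by an absolute constant $c_1>0$. This is clear if $m$ is constant. Otherwise let $Z$ be $m$ normalized to mean zero and variance one under $\mu$. It is a sum of independent centered univariate quadratics. All norms on the two-dimensional space of such quadratics are equivalent. This gives an absolute constant $C$ such that $\mu(Z^4)\le C$ and the Lipschitz constants of the summands sum to at most $C\sqrt d$.

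By stratification, the sample average of $Z$ is at most $C\sqrt d/N$. Hölder's inequality gives $\mu(Z_+)=\frac12\mu(|Z|)\ge b$, where $b=1/(2\sqrt C)$. The Paley–Zygmund inequality then gives $\mu(Z\ge b/2)\ge b^2/4$. For $C_0$ large, $m$ is at least its sample average on this set, which proves the claim.

On each line parallel to the first axis, $\{m>0\}$ consists of at most two intervals. An interval of length $\ell$ meets $E$ in length at least $\alpha(\ell-1/M)$. Thus $V(\hat\theta)\ge\alpha(c_1-2/M)$, and it suffices to take $M\ge4/c_1$. ∎

## 6 Conclusion

The uncorrected underestimator has a finite-sample guarantee under the Latin hypercube design with which it is used. The guarantee needs no smoothness. For private grids of polynomial size in $1/\varepsilon$, the required number of coupling samples is linear in the number of model coefficients. It controls the volume of the invalid set on the private grid. It does not certify global optimality, since a small invalid set may still contain the minimizer.

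For general scenario programs, the effect of stratification depends on how many inequalities each sample contributes. With one inequality, the classical sample complexity is preserved up to a constant. With arbitrary convex constraints, the term $p/\varepsilon$ becomes $pd/\varepsilon$. Our constants are too large for choosing sample sizes in practice, and an exact counterpart of the Campi–Garatti bound for $G=1$ remains open.

## Appendix A Proofs

### A.1 Proof of Lemma 1

The inequality of Carlen, Lieb and Loss [12] states that, for a uniform permutation $\pi$ of $[n]$ and functions $h_i:[n]\to[0,\infty)$,
$$\mathbb E\prod_{i=1}^nh_i(\pi(i))\le\prod_{i=1}^n\Big(\frac1n\sum_{a=1}^nh_i(a)^2\Big)^{1/2}.$$
For $d=1$, apply it with $n=N-|I|$ to the averages of $g_i$ over the unused strata, and use Jensen's inequality.

For $d>1$, condition on the first $d-1$ coordinates of all points and apply the case $d=1$ to the last coordinate. This replaces each $g_i$ by its root mean square over the unused strata of that coordinate. Induction on $d$ completes the proof. ∎

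### A.2 Proof of Lemma 2

Let $r=|I|$ and $\alpha=r/N\le e^{-L}$. Let $B$ be a uniform $r$-subset of $[N]$, with indicators $\xi_a$. For every real $y$,
$$\ln\mathbb Ee^{y(\xi_a-\alpha)}\le y^2/L.$$
Indeed, for $y>L$ the left side is at most $y$. For $y\le L$ it is at most $\alpha(e^y-1-y)\le\alpha y^2e^L/L^2$, because $(e^y-1-y)/y^2$ is increasing.

If all $y_a\ge0$, expand $\prod_a(1+(e^{y_a}-1)\xi_a)$ and use $\Pr(D\subset B)\le\alpha^{|D|}$. This gives $\mathbb E\prod_ae^{y_a\xi_a}\le\prod_a\mathbb Ee^{y_a\xi_a}$. The same inequality holds if all $y_a\le0$, by passing to the complement of $B$. Separating the two signs with the Cauchy–Schwarz inequality gives, for arbitrary real $y_a$,
$$\mathbb E\exp\Big(\sum_ay_a(\xi_a-\alpha)\Big)\le\exp\Big(\frac2L\sum_ay_a^2\Big).\tag{13}$$

Let $h:[N]\to[0,\infty)$ have mean $1$ and root mean square $b\ge1$. Its average over $[N]\setminus B$ is $Th(B)=1+W$, where
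$$W=-\frac1{N-r}\sum_a(h(a)-1)(\xi_a-\alpha).$$
Since $r\le N/2$, (13) gives $\mathbb Ee^{\lambda W}\le\exp\big(8\lambda^2(b^2-1)/(NL)\big)$. Using $y\le e^{y-1}$, $b^2-1\le2b(b-1)$ and $q=NL/16$, we obtain
$$\mathbb E\Big(\frac{Th}{b}\Big)^q\le e^{-q(b-1)/b}\,\mathbb Ee^{qW/b}\le\exp\Big(\frac{q(b-1)}b\Big(\frac{16q}{NL}-1\Big)\Big)=1.$$
By homogeneity, $\|Th\|_q\le\|h\|_2$ for all $h\ge0$.

We now pass to $[N]^d$ by induction. Write $T^{\otimes d}=T\otimes T'$, where $T'$ acts on the last $d-1$ coordinates and $B'$ denotes their removed strata. Since $q\ge2$, the one-dimensional bound and Minkowski's integral inequality give
$$\|T^{\otimes d}h\|_q\le\big\|\,\|T'h\|_{L^2(a_1)}\big\|_{L^q(B')}\le\big\|\,\|T'h\|_{L^q(B')}\big\|_{L^2(a_1)}\le\|h\|_2.$$

Finally, let $h$ list the averages of $g$ over the $N^d$ grid cells. The strata used by $I$ in the different coordinates are independent uniform $r$-subsets. Hence $\mu_I(g)=T^{\otimes d}h$, and $\|h\|_2^2\le\mu(g^2)$ by Jensen's inequality. ∎

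### A.3 Proof of Lemma 3

Up to a term independent of $\theta$, the objective of (1) is $c^\top\theta$. Here $c$ is a fixed affine function of $Y=(Y_1,\dots,Y_d)\in\mathbb R^{2d}$, where
$$Y_j=\sqrt N\Big(\sum_is^i_j-\frac N2,\ \ \sum_i(s^i_j)^2-\frac N3\Big).$$
Let $\mathcal E=\{\|Y\|^2\le t\}$.

Each scalar component $Y'$ of $Y$ is a sum, over the strata, of $N$ independent centered terms with range at most $2/\sqrt N$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Y'}\le e^{\lambda^2/2}$. Averaging over a centered Gaussian $\lambda$ of variance $1/2$ gives $\mathbb Ee^{Y'^2/4}\le\sqrt2$. By the Cauchy–Schwarz inequality and independence of the $Y_j$, we get $\mathbb Ee^{\|Y\|^2/8}\le2^{d/2}$. Markov's inequality now bounds $\Pr(\mathcal E^c)$.

For the domination, we use the following result of Bobkov and Chistyakov [18]. If independent random vectors in $\mathbb R^2$ have densities bounded by $M_1,\dots,M_n$, then their sum has density at most $e/\sum_iM_i^{-1}$.

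Condition on all permutations and on $(s^i)_{i\in J}$. In coordinate $j$, the remaining $\lceil N/2\rceil$ values are independent and uniform on distinct strata. Order these strata, put $n=\lfloor\lceil N/2\rceil/2\rfloor$, and pair the $a$th with the $(a+n)$th for $a\le n$. Since $N\ge30$, we have $n-1\ge N/5$, so each pair $u<v$ satisfies $v-u\ge1/5$.

The pair $(u,v)$ has density $N^2$ on its support. The map $(u,v)\mapsto\sqrt N(u+v,u^2+v^2)$ is injective there, with Jacobian $2N(v-u)\ge2N/5$. Its image therefore has density at most $5N/2$. By [18], $Y_j$ has conditional density at most $e(5N/2)/(N/5)\le34$.

The coordinates are conditionally independent, so $Y$ has conditional density at most $34^d$. This bound persists after averaging over the permutations. Let $\nu$ be the image under $Y\mapsto c$ of $34^d$ times Lebesgue measure on the ball $\|Y\|^2\le t$. Its mass is
$$\frac{(34\pi t)^d}{d!}\le(34\cdot1024\,\pi)^d\,e^{t/1024}\le e^{12d+t/1024}.\qquad∎$$
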